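# Global analysis of a derivative free control based continuation algorithm: exact locking threshold and limits of system independent tuning in the averaged equations

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the continuation controller of Gourc, Caron, Silva, Vergez and Cochelin finds a limit cycle when it is not started close to one. We obtain three results for its averaged equations. (i) When the phase-locked loop drives a linear resonator, it is globally asymptotically stable exactly up to its Routh–Hurwitz boundary. (ii) The complete controller converges whenever its continuation circle, taken at positive amplitudes, meets a branch of limit cycles. This holds for all initial states below an amplitude bound, provided an explicit inequality on the gains and the nonlinearity is satisfied and the product of the arclength gain and the step is small. (iii) The nonlinear frequency shift affects no eigenvalue, yet it cannot be removed from this inequality. Fix the gains, with a derivative gain that dominates the growth of the oscillator, and suppose that free oscillations decay at the lowest point of the circle. Then, for every sufficiently strong cubic stiffness, the controller started from rest never locks.

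## 1 Introduction

Control based continuation measures the bifurcation diagram of an experiment, unstable branches included, without a model. Sieber and Krauskopf [1] combined a stabilizing feedback with Newton iterations on its target. Barton and Sieber [2] removed the need for a Jacobian for a class of forced systems, and Raze, Abeloos and Kerschen [3] described a derivative free arclength method. Gourc et al. [4] treated self-excited oscillators by coupling a derivative feedback, a phase-locked loop (PLL) and an integrator that moves the target on a circle. By linearizing the averaged equations, they found tuning rules that involve the oscillator only through the amplitude and the growth rate of the cycle.

The first requirement listed in [4] is that the controller should converge to a limit cycle by itself, and the simulations there start from rest. Linearization cannot decide whether this happens. The analyses of PLLs in vibration testing that we know of are also local. A maximal integral gain was found by Sun, Horowitz and Komvopoulos [5] for a linear resonator. Fan, Clark and Feng [6] and Denis et al. [7] treated the Duffing oscillator, where this gain does not depend on the cubic stiffness. Hippold et al. [8] optimized the eigenvalues of the locked state and explicitly left global stability aside. Convergence theorems exist for adaptive continuation controllers [9], but they assume a model that is linear in its unknown parameters and a prescribed reference signal.

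Global questions have a long history for the PLLs of communication engineering, whose input is an external signal [10]. Egan conjectured that a locally stable type 2 loop locks from any frequency error, and Kuznetsov et al. [11] gave a third order counterexample. That theory does not directly cover the present loop, whose input is the response of the oscillator that it drives. This response fades when the loop is out of tune.

This paper examines what remains of the tuning rules of [4] away from the locked state. For a linear resonator, we show that the local amplitude bound is exactly the global one. To our knowledge this is new, and it rests on an explicit non-polynomial Lyapunov function. The same function gives a global tuning rule for the complete controller with a slow arclength loop. We then show that such a rule must involve the dependence of frequency on amplitude, which the eigenvalues do not see. Like the analysis in [4], all our statements concern the averaged equations.

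Section 2 recalls the controller. Section 3 derives the three results, which are stated as Theorems 1 to 3. Section 4 applies them to the generalized Van der Pol oscillator.

## 2 Problem statement and description of the controller

### 2.1 Controlled oscillator

Let $g(x,\dot x,\mu)$ be smooth, and odd in $(x,\dot x)$. The controlled system of [4] is

$$
\begin{aligned}
&\ddot x+x=\epsilon g(x,\dot x,\mu)+K_{d1}\tfrac{d}{dt}(G\sin\theta-x),\\
&\dot y_1=\omega_c(x\cos\theta-y_1),\qquad \dot y_2=\omega_c(x\sin\theta-y_2),\\
&\dot y_3=Ry_1,\qquad \dot\theta=\omega_0+K_{i2}y_3,\qquad \dot\eta=K_{i3}(2y_2-G).
\end{aligned}\tag{1}
$$

The bifurcation parameter and the target amplitude lie on the circle

$$
\mu(\eta)=\mu_0+\Delta\cos\eta,\qquad G(\eta)=G_0+\Delta\sin\eta .
$$

We write

$$
k=\frac{K_{d1}}2,\qquad \kappa=\frac{RK_{i2}}2,\qquad \gamma=K_{i3},\qquad G_-=G_0-\Delta .
$$

Throughout, $k,\omega_c,\kappa>0$, $\gamma\ne0$ and $0<\Delta<G_0$.

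### 2.2 Averaged equations

After averaging, the oscillator is described by

$$
\begin{aligned}
f(a,\mu)&=\frac{\epsilon}{2\pi}\int_0^{2\pi}g(a\sin\phi,a\cos\phi,\mu)\cos\phi\,d\phi,\\
w(a,\mu)&=-\frac{\epsilon}{2\pi a}\int_0^{2\pi}g(a\sin\phi,a\cos\phi,\mu)\sin\phi\,d\phi .
\end{aligned}
$$

Without control, the amplitude obeys $\dot a=f$ and the frequency is $1+w$. Put $h=f/a$. Both $h$ and $w$ are smooth and even in $a$, so they are smooth functions of $(a^2,\mu)$. We denote partial derivatives by $f_a$, $f_\mu$, and so on.

Write $x=a\sin(\theta+\alpha)$ and set

$$
z=a\,\mathrm e^{i\alpha},\qquad y=2(y_2+iy_1),\qquad \nu=\omega_0-1+K_{i2}y_3 .
$$

The slow flow [4, Eq. (20)] becomes

$$
\begin{aligned}
\dot z&=\big(h(|z|,\mu)+iw(|z|,\mu)-i\nu\big)z+k(G-z),\\
\dot y&=\omega_c(z-y),\qquad
\dot\nu=\kappa\operatorname{Im}y,\qquad
\dot\eta=\gamma(\operatorname{Re}y-G).
\end{aligned}\tag{2}
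$$

This form is smooth at $z=0$. For $a=|z|>0$ it gives

$$
\dot a=f(a,\mu)+k(G\cos\alpha-a)\le f(a,\mu)+k(G-a).\tag{3}
$$

### 2.3 Fixed points and local tuning rules

Let $F(\eta)=f(G(\eta),\mu(\eta))$. The fixed points of Eq. (2) are given by

$$
F(\eta)=0,\qquad z=y=G,\qquad \nu=w(G,\mu).
$$

They are the intersections of the circle with the bifurcation diagram. With primes denoting $d/d\eta$, the characteristic polynomial at such a point is the product of

$$
\begin{aligned}
P_1&=\lambda(\lambda+k)(\lambda+\omega_c)+\kappa\omega_cG,\\
P_2&=\lambda^3+(\omega_c+k-f_a+\gamma G')\lambda^2\\
&\quad+\big(\omega_c(k-f_a)+\gamma G'(\omega_c+k-f_a)\big)\lambda-\omega_c\gamma F' .
\end{aligned}\tag{4}
$$

The roots of $P_1$ have negative real parts if and only if

$$
G<a_{\max}:=\frac{k(k+\omega_c)}{\kappa}=\frac{K_{d1}(K_{d1}+2\omega_c)}{2RK_{i2}},\tag{5}
$$

and two of them have positive real parts if $G>a_{\max}$. For small $|\gamma|\Delta$, the roots of $P_2$ have negative real parts if $k>f_a$ and $\gamma F'<0$. These are the rules of [4]. The function $w$ appears in neither polynomial.

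## 3 Theoretical analysis

### 3.1 Phase-locked loop

We first study

$$
\dot z=-(k+i\nu)z+kA+\tilde n,\qquad \dot y=\omega_c(z-y),\qquad \dot\nu=\kappa\operatorname{Im}y,\tag{6}
$$

where $A>0$ is constant. For $\tilde n=0$, this is the PLL driving a linear resonator of decay rate $k$ and resonant amplitude $A$. It is also Eq. (2) with $g=0$ and $\eta$ frozen. The term $\tilde n$ will carry the nonlinear forces.

#### 3.1.1 A Lyapunov function

Introduce the constants

$$
m=\frac{\omega_c}{k},\qquad s=1+m,\qquad c=1+2m,\qquad \chi=\frac{A}{a_{\max}},\qquad \Gamma=\chi ms,
$$

and note that $c=s^2-m^2$ and $1+c=2s$. We use the time $\tau=kt$ and the variables

$$
e=\frac zA-1,\qquad v=\frac\nu k,\qquad r=\frac{\kappa\operatorname{Im}y}{k^2},\qquad n=\frac{\tilde n}{kA}.
$$

Leaving aside $\operatorname{Re}y$, which does not act on the other variables, Eq. (6) reads

$$
e_\tau=-e-iv(1+e)+n,\qquad v_\tau=r,\qquad r_\tau=-mr+\Gamma\operatorname{Im}e.\tag{7}
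$$

The construction is based on

$$
b(v)=\frac{icv}{c+iv},\qquad E=se+b(v).
$$

Direct computation gives

$$
(1-iv)b=2sb-icv,\qquad v\operatorname{Im}b=|b|^2=\frac{c^2v^2}{c^2+v^2},\qquad |b_v|=\frac{c^2}{c^2+v^2}.\tag{8}
$$

For $0\le\vartheta<1$, define

$$
\begin{aligned}
V={}&\frac{s^2+\vartheta ms}{2}|e|^2+\operatorname{Re}(\bar be)+U(v)
+\frac{(m^2+\vartheta ms)(mv^2+2vr)+cr^2}{2\Gamma},\\
U(v)={}&\frac{|b|^2}{2s}+\frac{c^3}{2s}\ln\Big(1+\frac{v^2}{c^2}\Big).
\end{aligned}\tag{9}
$$

We first check that $V$ is positive definite. The bounds $u/(1+u)\le\ln(1+u)\le u$ give $|b|^2\le U\le v^2$. The first three terms of $V$ therefore add up to at least

$$
\tfrac12|e|^2-|b||e|+|b|^2\ge\tfrac14|e|^2 .
$$

The numerator of the last term is a quadratic form in $(v,r)$ with positive diagonal and determinant $(m^2+\vartheta ms)\,ms(1-\vartheta)>0$. Thus $V$ lies between two positive multiples of $|e|^2+v^2+r^2$.

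We now differentiate $V$. For $n=0$, Eqs. (7) and (8) give

$$
\begin{aligned}
(\tfrac12|e|^2)_\tau&=-|e|^2-v\operatorname{Im}e,\\
\operatorname{Re}(\bar b\,e_\tau)&=-2s\operatorname{Re}(\bar be)-|b|^2+cv\operatorname{Im}e,\\
(\tfrac12mv^2+vr)_\tau&=r^2+\Gamma v\operatorname{Im}e,\\
(\tfrac12r^2)_\tau&=-mr^2+\Gamma r\operatorname{Im}e .
\end{aligned}
$$

In $V_\tau$, the coefficient of $v\operatorname{Im}e$ is $-s^2+c+m^2=0$. The other terms free of $r$ add up to $-|E|^2-\vartheta ms|e|^2$. The coefficient of $r^2$ is $-(1-\vartheta)/\chi$. Since $sU_v=\operatorname{Re}(\overline{b_v}\,b)+c\operatorname{Im}b$, the coefficient of $r$ is

$$
\operatorname{Re}(\overline{b_v}\,e)+U_v+c\operatorname{Im}e=\frac1s\big(\operatorname{Re}(\overline{b_v}\,E)+c\operatorname{Im}E\big).
$$

Finally, the gradient of $V$ with respect to $e$ is $E+(1+\vartheta)ms\,e$. Restoring $n$, we obtain the identity

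$$
\begin{aligned}
V_\tau={}&-|E|^2+\frac rs\big(\operatorname{Re}(\overline{b_v}\,E)+c\operatorname{Im}E\big)-\frac{1-\vartheta}{\chi}r^2\\
&-\vartheta ms|e|^2+\operatorname{Re}\big[\bar n\,\big(E+(1+\vartheta)ms\,e\big)\big].
\end{aligned}\tag{10}
$$

The second term is at most $(|b_v|+c)|r||E|/s$, and hence at most $2|r||E|$.

#### 3.1.2 Linear resonator

Take $n=0$, $\vartheta=0$ and $\chi\le1$. Equation (10) gives

$$
V_\tau\le-(|E|-|r|)^2-\frac{1-|b_v|}{s}|r||E|\le0 .
$$

Consider a solution along which $V_\tau$ vanishes identically. Then $|E|=|r|$ and $vr=0$. So $v^2$ is constant, which gives $r=0$ and $E=0$. The last equation of (7) gives $\operatorname{Im}e=0$. Hence $\operatorname{Im}b=0$, so $v=0$ and $e=0$.

By LaSalle's invariance principle [12], the origin of Eq. (7) is globally asymptotically stable. The remaining variable $\operatorname{Re}y$ is the output of a stable linear filter fed by $\operatorname{Re}z$. For $\chi>1$, the fixed point is unstable by Section 2.3. We have proved the following.

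**Theorem 1.** *Let $k,\omega_c,\kappa,A>0$ and $\tilde n=0$. The locked state $z=y=A$, $\nu=0$ of Eq. (6) is globally asymptotically stable if and only if $A\le a_{\max}$.*

Whenever this loop is locally stable, it therefore locks from every initial detuning and has no other attractor. The analogue of Egan's conjecture is true for it.

#### 3.1.3 Margin for nonlinear forces

Suppose now that $|n|\le\ell|e|$ and $\chi\le\chi_0$, where

$$
\chi_0+2\ell+\frac{\ell}{\sqrt{ms}}<1.\tag{11}
$$

Put $\delta=(1-\chi_0-2\ell)/2$ and $\vartheta=2\ell+\delta$, so that $1-\vartheta=\chi_0+\delta$. The number $B=1+\delta/\chi_0$ satisfies $B\le(1-\vartheta)/\chi$ and $1-1/B\ge\delta$. Also $\vartheta-(1+\vartheta)\ell\ge\delta$. Completing the square in Eq. (10) gives

$$
V_\tau\le-B\Big(|r|-\frac{|E|}{B}\Big)^2-\delta|E|^2+\ell|E||e|-\delta ms|e|^2 .
$$

Condition (11) says that $\ell<2\delta\sqrt{ms}$. The right hand side is thus negative definite in $(|r|,|E|,|e|)$. Since $|b|\le|E|+s|e|$ and $|b|^2\ge v^2/(1+v^2)$, we get

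$$
V_\tau\le-c_1\Big(|e|^2+r^2+\frac{v^2}{1+v^2}\Big),\tag{12}
$$

where $c_1>0$ depends only on $m$, $\chi_0$ and $\ell$.

### 3.2 Complete controller

We return to Eq. (2). Let $\bar a>G_0+\Delta$ be an amplitude such that

$$
f(\bar a,\mu(\eta))+k(G(\eta)-\bar a)<0\qquad\text{for all }\eta.\tag{13}
$$

By Eq. (3), the set $|z|\le\bar a$ is forward invariant. In it, $y$ is bounded and $\nu,\eta$ grow at most linearly, so solutions exist for all $t\ge0$.

With maxima taken over $0\le a\le\bar a$ and $|\mu-\mu_0|\le\Delta$, let $L$ and $M$ satisfy

$$
L\ge\max|f_a|+\bar a\max|w_a|,\qquad M\ge\max|f_\mu|+\max|w_\mu|.\tag{14}
$$

In this subsection we assume the global tuning rule

$$
\boxed{\ \frac{\bar a}{a_{\max}}+\frac{2L}{k}+\frac{L}{\sqrt{\omega_c(k+\omega_c)}}<1\ }\tag{15}
$$

and that $|\gamma|\Delta\le\delta_0$, where $\delta_0\le1$ is chosen below. All constants depend only on $k,\omega_c,\kappa,\bar a,L,M$ and a positive lower bound for $G_-$. The letter $C$ denotes such a constant and may change from line to line.

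Since $f(0,\mu)=0$, we have $|h|\le\max|f_a|\le L<k/2$. After subtracting the same constant from $w$ and $\nu$, we may assume that $w(0,\mu_0)=0$, so that $|w|\le C$. Fix a solution with $|z(0)|\le\bar a$. After a finite time, $|y|\le2\bar a$, and hence $|\dot G|\le C$.

#### 3.2.1 Bound on the detuning

Write $z=p+iq$ and set

$$
d=k-h,\qquad \sigma=\nu+\frac{\kappa}{\omega_c}\operatorname{Im}y,\qquad \beta=w+\sigma-\nu .
$$

Then $k/2\le d\le3k/2$, $|\beta|\le C$, and

$$
\dot\sigma=\kappa q,\qquad \dot p=-d\,p+(\sigma-\beta)q+kG,\qquad \dot q=-d\,q-(\sigma-\beta)p .
$$

It follows that

$$
\frac{d}{dt}\Big(\frac{\sigma^2}{2\kappa}-p\Big)=d\,p+\beta q-kG\le C_1a-kG_- .
$$

The derivative of $a^2/2$ is $-d\,a^2+kGp$. For large $|\sigma|$, the forcing term is cancelled by a small correction:

$$
\frac{d}{dt}\Big(\frac{a^2}{2}+\frac{kGq\sigma}{1+\sigma^2}\Big)\le-\frac k2a^2+\frac{C}{1+|\sigma|}.
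$$

Let $Y$ be the first of these two bracketed functions plus $C_1^2/(k^2G_-)$ times the second. Maximizing over $a$ gives

$$
\dot Y\le-\frac{kG_-}{2}+\frac{C}{1+|\sigma|}.
$$

Moreover, $|Y-\sigma^2/(2\kappa)|\le C$. So there is a constant $Y_0$ such that $\dot Y\le-kG_-/4$ whenever $Y\ge Y_0$. After a finite time, $Y\le Y_0$, and therefore $|\nu|\le C$, whatever the initial detuning. From now on we consider only such times.

#### 3.2.2 Tracking of the target

For fixed $\eta$, the function $a\mapsto f(a,\mu)+k(G-a)$ equals $kG$ at $0$ and is negative at $\bar a$. Its slope lies in $[-3k/2,-k/2]$. It therefore has a unique zero $A(\eta)$, which lies in $[2G_-/3,\bar a)$. Put

$$
W(\eta)=w(A(\eta),\mu(\eta)),\qquad D(\eta)=A(\eta)-G(\eta).
$$

Implicit differentiation gives $|A'|+|W'|+|D'|\le C\Delta$. By the mean value theorem, $F=(k-f_a)D$, with $f_a$ evaluated between $A$ and $G$. Thus $D$ and $F$ have the same zeros and the same sign.

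With $\eta$ frozen, Eq. (2) has the form (6), with $\nu-W$ in place of $\nu$ and

$$
\tilde n=h(|z|,\mu)z-f(A,\mu)+i\big(w(|z|,\mu)-W\big)z .
$$

The map $z\mapsto h(|z|,\mu)z$ has a symmetric Jacobian with eigenvalues $f_a$ and $h$. On the disc $|z|\le\bar a$, its Lipschitz constant is at most $\max|f_a|$. Hence $|\tilde n|\le L|z-A|$. Rule (15) is exactly condition (11) with $\ell=L/k$ and $\chi_0=\bar a/a_{\max}$, so Eq. (12) applies.

Let $X=(z-A,\,y-A,\,\nu-W)$, which is bounded by Section 3.2.1. With $\eta$ frozen, we also have

$$
\frac{d}{dt}(\operatorname{Re}y-A)^2\le-\omega_c(\operatorname{Re}y-A)^2+\omega_c|z-A|^2 .
$$

Add a small multiple of $(\operatorname{Re}y-A)^2$ to $V$, and multiply the sum by a constant. This gives a smooth function $\xi^2$ of $(X,A)$ such that $|X|\le\xi\le C|X|$. Its derivative with $\eta$ frozen is at most $-2\lambda_0\xi^2$, for a constant $\lambda_0>0$.

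The partial derivatives of $\xi^2$ are bounded by $C|X|$. The motion of $A$ and $W$ therefore adds at most $C\Delta|\dot\eta|\xi$ to its derivative. Since $\dot\eta=\gamma(D+\operatorname{Re}y-A)$, we arrive at

$$
\begin{aligned}
|\dot\eta-\gamma D|&\le|\gamma|\xi,\\
\tfrac{d}{dt}\xi^2&\le-2\lambda_0\xi^2+2C_2\delta_0\,\xi(|D|+\xi),\\
|\dot D|&\le C_2\delta_0(|D|+\xi).
\end{aligned}\tag{16}
$$

#### 3.2.3 Motion on the circle

We finish with a cone argument, a standard device of invariant manifold theory. Choose $\delta_0\le\lambda_0/(6C_2)$ and let $\Psi=4\xi^2-D^2$. Wherever $\Psi\ge0$, we have $|D|\le2\xi$, and Eq. (16) gives

$$
\tfrac{d}{dt}\xi^2\le-\lambda_0\xi^2,\qquad \dot\Psi\le-4\lambda_0\xi^2+12C_2\delta_0\xi^2\le0 .
$$

Once $\Psi\le0$, it therefore stays so. There are two cases.

- **$\Psi$ remains positive.** Then $\xi$, $D$ and $\dot\eta$ decay exponentially. So $\eta$ converges to a zero of $D$, and $X\to0$.
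- **$\Psi\le0$ from some time on.** Then $\dot\eta=u(t)\gamma D(\eta)$ with $1/2\le u(t)\le3/2$. Up to a change of time, $\eta$ solves the scalar equation $\dot\eta=\gamma D(\eta)$. If the periodic function $D$ has a zero, then $\eta$ converges to one, and $|X|\le|D|/2\to0$. Otherwise $|\eta|\to\infty$.

Suppose finally that the zeros of $F$ are simple, so that there are finitely many on the circle. At each of them $G<\bar a<a_{\max}$, so the roots of $P_1$ have negative real parts. In $P_2$, we have $k/2\le k-f_a\le3k/2$ and $|\gamma G'|+|\gamma F'|\le C\delta_0$. After reducing $\delta_0$, the Routh–Hurwitz criterion shows that the fixed points with $\gamma F'<0$ are exponentially stable.

If $\gamma F'>0$, then $P_2(0)<0$, so there is a positive eigenvalue. By the center-stable manifold theorem [13], solutions converging to this point eventually lie in a local manifold of positive codimension. Their initial states lie in countably many preimages of that manifold under the flow, and thus form a null set. We have proved the following.

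**Theorem 2.** *Let $0<\Delta<G_0$ and $\bar a>G_0+\Delta$, and assume Eqs. (13)–(15). There is $\delta_0>0$, depending only on $k,\omega_c,\kappa,\bar a,L,M$ and a positive lower bound for $G_0-\Delta$, with the following property. If $0<|\gamma|\Delta\le\delta_0$, the solutions of Eq. (2) with $|z(0)|\le\bar a$ and arbitrary $y(0),\nu(0),\eta(0)$ behave as follows.*

1. *If the circle meets the bifurcation diagram, each of them converges to a fixed point.*
2. *If in addition the zeros of $F$ are simple, almost all of them converge to a fixed point with $\gamma F'<0$. These fixed points are exponentially stable.*
3. *If the circle does not meet the diagram, then $|\eta|\to\infty$.*

If Eq. (13) also holds at all amplitudes above $\bar a$, Eq. (3) brings every solution into $|z|\le\bar a$ in finite time. No restriction on the initial state is then needed.

As $L\to0$, the amplitude $\bar a$ can be taken arbitrarily close to $G_0+\Delta$. Rule (15) then reduces to the local rule (5) at the top of the circle. Its first term cannot be improved, since no cycle above $a_{\max}$ is stabilized. We do not claim that the coefficients of $L$ are optimal.

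The rule can be met for every oscillator. Choose gains with $G_0+\Delta<\bar a<a_{\max}$, and replace $(k,\omega_c,\kappa)$ by $(\Lambda k,\Lambda\omega_c,\Lambda^2\kappa)$. This leaves $a_{\max}$ unchanged, and Eqs. (13) and (15) hold for large $\Lambda$.

### 3.3 Strong stiffness nonlinearity

We now fix the gains and the circle, and replace $g$ by $g-\rho x^3$. This leaves $f$ and the polynomials (4) unchanged. The frequency shift becomes

$$
w=w_0+Sa^2,\qquad S=\tfrac38\epsilon\rho,
$$

where $w_0$ is the shift for $\rho=0$.

We no longer assume rule (15) or that $|\gamma|\Delta$ is small. We keep Eq. (13), with $\bar a>G_0+\Delta$, and assume

$$
d_0:=k-\max f_a>0,\qquad f(G_-,\mu_0)<0,\tag{17}
$$

with the maximum taken as in Eq. (14). The first condition is the rule of [4] for $K_{d1}$, imposed over the whole amplitude range. The second says that free oscillations decay at the lowest point of the circle. It holds for every small enough circle centered on an unstable cycle with $f_a>0$.

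All solutions below lie in the forward invariant set $|z|,|y|\le\bar a$. There $d=k-h\ge d_0$, and the rates of change of $a$, $\eta$ and $\nu$ are bounded independently of $S$ and $\nu$. The constants in this subsection are also independent of $S$ and $\nu$, and we take $|S|\ge1$.

#### 3.3.1 Two estimates on the amplitude

In a strongly anharmonic oscillator, a resonant amplitude is tied to the driving frequency, as is familiar from autoresonance [14]. Since the PLL changes its frequency at a bounded rate, it can raise the amplitude only slowly. We make this precise with one step of non-resonant averaging.

Let $\Omega=w-\nu$, and suppose that $|\Omega|\ge\delta|S|$ on a time interval starting at $t_1$, for some $\delta>0$. We have

$$
\tfrac{d}{dt}a^2=-2d\,a^2+2kGp,\qquad \dot q=\Omega p-d\,q,\qquad |\dot\Omega|\le C|S| .
$$

The function $J=a^2-2kGq/\Omega$ differs from $a^2$ by at most $C_\delta/|S|$. It satisfies

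$$
\dot J=-2d\,a^2+\frac{2kq(d\,G-\dot G)}{\Omega}+\frac{2kGq\dot\Omega}{\Omega^2}\le-2d_0J+\frac{C_\delta}{|S|}.
$$

By Gronwall's inequality, after enlarging $C_\delta$, we have on this interval

$$
a(t)^2\le a(t_1)^2\,\mathrm e^{-2d_0(t-t_1)}+\frac{C_\delta}{|S|}.\tag{18}
$$

The second estimate needs no assumption on $\Omega$. For any $T,\delta>0$, if $|S|$ is large enough, every solution satisfies

$$
a(t')^2\le a(t)^2+\delta\qquad\text{whenever }0\le t'-t\le T.\tag{19}
$$

To prove this, put $u=a(t)^2$. Throughout $[t,t+T]$,

$$
\frac{\Omega}{S}=a^2-\frac{\nu(t)}{S}+O\Big(\frac{1+T}{|S|}\Big).\tag{20}
$$

One of the intervals $[u,u+\delta/4]$ and $[u+3\delta/4,u+\delta]$ is at distance at least $\delta/4$ from the number $\nu(t)/S$. If Eq. (19) failed, there would be a time interval during which $a^2$ goes from the bottom of that interval to its top without leaving it. For large $|S|$, Eq. (20) gives $|\Omega|\ge\delta|S|/8$ during this crossing. Equation (18) then gives $\delta/4\le C_{\delta/8}/|S|$, which is false for large $|S|$.

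#### 3.3.2 Starting from rest

At $a=G_-$ and $\eta=-\pi/2$, the right hand side of Eq. (3) equals $f(G_-,\mu_0)<0$. By continuity, there are $0<a_1<a_2<G_-$, $\psi\in(0,\pi)$ and $c_2>0$ such that

$$
\tfrac{d}{dt}a^2\le-c_2\qquad\text{if }a_1\le a\le a_2\ \text{ and }\ |\eta+\pi/2|\le\psi\pmod{2\pi}.\tag{21}
$$

Let $|z(0)|,|y(0)|\le a_1$. As long as $a\le a_2$, we also have $|y|\le a_2$. Then $\dot\eta$ has constant sign, and

$$
|\gamma|(G_--a_2)\le|\dot\eta|\le2|\gamma|\bar a .
$$

Every time interval of length $T=4\pi/(|\gamma|(G_--a_2))$ thus contains a complete passage through the arc in Eq. (21). This passage lasts at least $\psi/(|\gamma|\bar a)$. If $a$ stays in $[a_1,a_2]$, it lowers $a^2$ by at least $\delta_1=c_2\psi/(|\gamma|\bar a)$.

Take $|S|$ large enough for Eq. (19) to hold with this $T$ and some $\delta<\min(\delta_1/2,\ a_2^2-a_1^2)$. Suppose that $a$ reaches $a_2$ for the first time at $t_2$. Let $t_1<t_2$ be the last time at which $a=a_1$, and split $[t_1,t_2]$ into intervals of length $T$ and a shorter remainder.

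On each full interval, apply Eq. (19) before and after the passage through the arc. The change in $a^2$ is at most $2\delta-\delta_1<0$. On the remainder it is at most $\delta$. Hence $a_2^2-a_1^2\le\delta$, a contradiction. The amplitude never reaches $a_2$.

#### 3.3.3 Starting from a converged cycle

Suppose that $f(G_0,\mu_0)=0$, and let $\eta_*$ be a zero of $F$ with $G(\eta_*)<G_0$. We start from

$$
z=y=G_0,\qquad \nu=w(G_0,\mu_0),\qquad \eta=\eta_* .\tag{22}
$$

This is a continuation step towards lower amplitude, with the arclength controller initialized exactly on the next cycle.

The function $a\mapsto f(a,\mu(\eta_*))+k(G(\eta_*)-a)$ is strictly decreasing and vanishes at $G(\eta_*)$. It is therefore negative at $G_0$. By Eq. (3) and the uniform bounds on $\dot a$ and $\dot\eta$, there are $t_1,\delta>0$, independent of $S$, such that $a(t_1)^2\le G_0^2-2\delta$.

Choose $T$ so that $G_0\,\mathrm e^{-d_0T/2}\le a_1/4$ and $\bar a\,\mathrm e^{-\omega_cT/2}\le a_1/2$. For large $|S|$, Eq. (19) gives $a^2\le G_0^2-\delta$ on $[t_1,t_1+T]$. On this interval $\nu/S=G_0^2+O(1/|S|)$, so $|\Omega|\ge\delta|S|/2$ for large $|S|$.

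By Eq. (18), $a\le a_1/2$ on the second half of the interval, again for large $|S|$. The filter equation then gives $|y(t_1+T)|\le a_1$. From that time on, Section 3.3.2 applies. We have proved the following.

**Theorem 3.** *Fix $g$, gains $k,\omega_c,\kappa>0$ and $\gamma\ne0$, and a circle with $0<\Delta<G_0$. Assume Eqs. (13) and (17) for some $\bar a>G_0+\Delta$. There are $0<a_1<a_2<G_0-\Delta$ such that, for all sufficiently large $|\rho|$, the slow flow (2) of the oscillator $g-\rho x^3$ has the following properties.*

1. *If $|z(0)|,|y(0)|\le a_1$, then $|z|,|y|\le a_2$ for all $t\ge0$, whatever $\nu(0)$ and $\eta(0)$. The target turns around the circle forever, and the control error satisfies $|G-z|\ge G_0-\Delta-a_2>0$.*
2. *Suppose that the center is a limit cycle, and fix beforehand a zero $\eta_*$ of $F$ with $G(\eta_*)<G_0$. Then the solution starting from Eq. (22) enters the regime of item 1 in finite time.*

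*The eigenvalues at the fixed points do not depend on $\rho$.*

Item 1 allows any initial frequency, so knowing the exact frequency of the wanted cycle does not help. The theorem makes no claim about a step towards higher amplitude started from a converged cycle.

No choice of gains avoids the failure for all oscillators. Given any gains and circle as above, take

$$
g=\zeta\big(\mu-\mu_0+x^2-G_0^2/4\big)\dot x .
$$

Then $f=\tfrac12\epsilon\zeta a\big(\mu-\mu_0+(a^2-G_0^2)/4\big)$, so a branch of unstable cycles passes through the center. For any $\bar a>G_0+\Delta$, Eqs. (13) and (17) hold when $\zeta>0$ is small.

## 4 Example

We consider the generalized Van der Pol oscillator used in [4],

$$
g=(\mu+x^2-x^4)\dot x-\rho x^3 .
$$

We take values from that paper: $\epsilon=0.1$, $K_{d1}=0.2$, $\omega_c=0.01$, $R=K_{i2}=0.1$ and $\Delta=0.1$. They give $k=0.1$ and $a_{\max}=2.2$. Evaluating the integrals of Section 2.2 yields

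$$
f=0.05\,a\Big(\mu+\frac{a^2}{4}-\frac{a^4}{8}\Big),\qquad w=0.0375\,\rho a^2 .
$$

We center the circle at $(\mu_0,G_0)=(-0.02,0.3)$, close to the unstable part of the branch $\mu=-a^2/4+a^4/8$. Along this branch, the squared distance to the center is strictly convex for $0.2\le a\le0.4$. It exceeds $\Delta^2$ at both ends and is smaller at $a=0.3$. There are therefore exactly two intersections, and both are transverse. Exactly one of them has $\gamma F'<0$.

On the circle, $f+k(G-a)\le0.04-0.08975\,a$, which is negative for all $a\ge\bar a=0.45$. Equation (14) holds with $L=0.0104+0.0152|\rho|$. The left hand side of rule (15) is then less than

$$
0.205+50.2\,(0.0104+0.0152|\rho|),
$$

which is below $1$ for $|\rho|\le1/3$. Equation (17) also holds, since $f_a\le0.0104<k$ and $f(0.2,-0.02)<0$.

For every sufficiently small $K_{i3}\ne0$, we conclude the following.

- For $|\rho|\le1/3$, every solution of the slow flow converges to one of the two cycles. Almost every solution converges to the cycle selected by the sign of $K_{i3}$.
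- For large $|\rho|$, that cycle is still exponentially stable, with the same six eigenvalues. No solution starting from rest converges to either cycle.

Since $M$ does not depend on $\rho$, Theorem 2 would be false if the term $\bar a\max|w_a|$ were omitted from Eq. (14).

A large $\rho$ is compatible with weak nonlinearity. Multiplying $\epsilon$, $K_{d1}$, $\omega_c$, $R$, $K_{i2}$ and $K_{i3}$ by a common factor only rescales $t$ and $\nu$ in Eq. (2). This factor can be chosen small after $\rho$ has been fixed.

## 5 Conclusion

We have studied the averaged dynamics of the continuation controller of [4] away from its fixed points. The tuning rules can be completed as follows.

- For the PLL driving a linear resonator, $A\le a_{\max}$ is necessary and sufficient for global asymptotic stability.
- For a nonlinear oscillator and a circle at positive amplitudes, Eqs. (13)–(15) and a small enough $|K_{i3}|\Delta$ ensure convergence whenever the circle meets a branch. This holds for every controller state and every initial amplitude up to $\bar a$.
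- A rule that guarantees convergence from rest on unstable branches must take the nonlinear frequency shift into account, although this shift has no effect on the eigenvalues.

We have not computed the bound $\delta_0$ on $|K_{i3}|\Delta$ or the stiffness at which failure begins. The exact convergence threshold for a given nonlinear oscillator remains open. We also make no statement about the unaveraged system (1) over infinite times.
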